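# Projections in Arbitrary Order onto Subanalytic Sets: A Displacement Inequality and Convergence without Convexity or Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for robust principal component pursuit work with singular nonconvex sets, and these sets change whenever the rank or the cardinality is retuned. Motivated by this, we study nearest-point projections onto finitely many closed semialgebraic sets, taken in arbitrary order, and prove two inequalities. First, the squared displacement of any such sequence is at most a constant times the sum of its squared steps. The constant depends only on the dimension and on the number and complexity of the sets. This extends a theorem of Kirchheim, Kopecká and Müller on linear subspaces. Second, near a common point of the sets, the Fejér inequality of convex analysis holds up to a factor $1+o(1)$, uniformly in the number and order of the steps. Consequently, every sequence of projections started near a solution converges, with no assumption of regularity or transversality. The convergence theorem also covers subanalytic data, relaxed, averaged and inexact projections, Polyak and Kaczmarz steps, and stochastic gradient descent with constant step size near an interpolating solution.

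**Keywords:** Products of projections, nonconvex feasibility, Fejér monotonicity, subanalytic set, matrix decomposition, row-action method.

**AMS subject classification:** 14P10, 32B20, 47J25, 65K10, 90C26.

## 1 Introduction

Robust principal component pursuit (RPCP) asks for a splitting $Z=A+B$ of a data matrix, with $A$ in the set $\mathcal M(r)$ of matrices of rank at most $r$ and $B$ in the set $\mathcal N(s)$ of matrices with at most $s$ nonzero entries. Hintermüller and Wu [15] approach it by alternating minimization. Their local convergence theory requires that the limit have rank exactly $r$ and cardinality exactly $s$, and that the two tangent spaces meet only at the origin. Since $r$ and $s$ are unknown in practice, they start from overestimates and adjust them by a heuristic trimming rule. With exact subproblem solves, such a method is a product of projections onto members of a finite family of singular sets, in an order decided at run time. This raises the question whether such products converge.

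For convex sets in $\mathbb R^d$ with a common point, the answer is classical. Práger [25] proved convergence in arbitrary order for subspaces. The theory extends to relaxed and averaged projections onto convex sets and to subgradient projections [1, 3, 24]. It rests on the Fejér inequality, by which no step increases the distance to any solution. For subspaces, Kirchheim, Kopecká and Müller [16, 17] obtained the quantitative estimate
$$\|z^N-z^0\|^2\le C\sum_{k<N}\|z^{k+1}-z^k\|^2, \tag{1}$$
with $C$ independent of the angles between the subspaces.

Without convexity, the known results restrict the sets or the method. Two sets can be handled under transversality [12, 20] or clean intersection [8], and several sets in quasi-cyclic order under regularity of the sets and of their intersection [10]. For two semialgebraic sets, one of them bounded, Drusvyatskiy, Ioffe and Lewis [12] showed that iterates started nearby approach the intersection. Noll and Rondepierre [23] obtained convergence to a single point under an additional Hölder regularity; see also [22]. Proximal modifications converge by the Kurdyka–Łojasiewicz (KL) inequality [2]. For general closed sets, convergence can fail [4]. The KL approach does not carry over to arbitrary order: no decreasing objective is at hand, and its usual conclusion, finite length of the iterates, is false even for two sets (Example 4.3).

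In this paper we prove (1) for all closed semialgebraic sets (Theorem 3.2). We also show that near a solution the Fejér inequality holds asymptotically, with its convex constants (Theorem 3.3). A single step may violate it, but the total violation over any number of steps is of lower order. Together, the two results give the convex convergence theorem, locally, for all subanalytic data.

The proof attaches to each step a cost and a logarithmically weighted quantity which we call its action. We show that a chain of any length obeys the same kind of differential identity as a single step, with cost and action added. This is done by induction on the dimension of the set carrying the chain. Passing between strata of different dimensions also underlies the analysis of the subgradient method with small steps in [9, 19]. Our argument needs no Lipschitz stratification. It borrows Kleene's state elimination from automata theory, and the device of bounding a function by fixing the signs of its derivatives, as in [18].

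Section 2 formulates the problem and collects tools. Section 3 states and proves the two theorems. Section 4 contains the application to RPCP, further consequences, and examples that delimit the results. An estimate for logarithmic differentials is proved in the Appendix.

## 2 Feasibility problems with subanalytic data

We use the Euclidean norm on $\mathbb R^d$ and write $P_X(z)$ for the set of points of $X$ nearest to $z$. A set or map is called *definable* if it is globally subanalytic. This includes all semialgebraic sets and all compact subanalytic sets. A *definable family* consists of the fibers of one definable set. Our problem is:
$$\text{find } z\in\mathbb R^d \text{ such that } \rho_i(z)=0,\quad i=1,\dots,\ell, \tag{2}$$
where each $\rho_i:\mathbb R^d\to[0,\infty)$ is locally Lipschitz and definable. The main example is $\rho_i=\operatorname{dist}(\cdot,X_i)$.

The following facts are used freely, also in families; see [13].

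- Definable sets admit definable choice and finite $C^1$ cell decompositions.
- The number of connected components is bounded in a definable family.
- If $S\ne\emptyset$ is definable, then $\dim(\overline S\setminus S)<\dim S$.
- A definable function of one variable is piecewise $C^1$ and monotone, and it grows at most polynomially.

A *definable curve* is a definable map on an interval, and a prime denotes its derivative. An identity holds *along definable curves* if, for each such curve, it holds at all but finitely many points. The Clarke subdifferential $\partial\rho$ of a locally Lipschitz definable function has a definable graph, and
$$(\rho\circ z)'=\langle \xi,z'\rangle \tag{3}$$
along definable curves $(z,\xi)$ in that graph; see [7] and [11, Theorem 5.8]. The logarithm is not definable, but $(\log g)'=g'/g$ is definable whenever $g$ is.

**Lemma 2.1.** *Let $\{g_q\}$ be a definable family of positive functions on $(0,1)$, and let $\eta>0$. There is $K$ such that, for every $q$, we have $|(\log g_q)'|\le K$ outside a set of measure at most $\eta$.*

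*Proof.* Suppose not. By the uniform bound on components, there is $\eta_1>0$ with the following property. For every $K$, some $g_q$ is $C^1$ and satisfies $|g_q'/g_q|>K$ on an interval of length $\eta_1$. Choose $q=q(K)$ and the interval definably in $K$. The endpoints converge as $K\to\infty$, so two fixed points $t_1<t_2$ lie in the interval for all large $K$. The larger of $g_{q(K)}(t_2)/g_{q(K)}(t_1)$ and its reciprocal is then a definable function of $K$ exceeding $e^{K(t_2-t_1)}$. This contradicts polynomial growth. $\square$

We also need a version of the Bochnak–Łojasiewicz inequality [6].

**Lemma 2.2.** *Let $\rho\ge0$ be locally Lipschitz and definable, with $\rho(0)=0$. Then $\rho(z)\le2\|z\|\|\xi\|$ for all $z$ near $0$ and all $\xi\in\partial\rho(z)$.*

*Proof.* Otherwise there is a definable curve $(z(t),\xi(t))$ violating the inequality, with $\|z(t)\|=t$ for small $t>0$. Since $z(t)/t$ is bounded and definable, $t(z/t)'\to0$, and hence $\|z'\|\to1$. By (3), the positive function $\chi=\rho\circ z$ satisfies $\chi'\le 2\chi/(3t)$ for small $t$. Thus $t^{-2/3}\chi(t)$ is nonincreasing, which contradicts $\chi(t)=O(t)$. $\square$

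## 3 Projection methods in arbitrary order

### 3.1 The iteration and its convergence properties

**Algorithm 3.1** (Projection scheme in arbitrary order).

Choose $\Lambda\in[1,2)$ and $z^0\in\mathbb R^d$. For $k=0,1,\dots$:

1. Choose any $\xi_i^k\in\partial\rho_i(z^k)$ and $\alpha_i^k\ge0$ with $\sum_i\alpha_i^k\|\xi_i^k\|^2\le\Lambda$.
2. With an error $e^k\in\mathbb R^d$, set
$$z^{k+1}=z^k-\sum_{i=1}^{\ell}\alpha_i^k\,\rho_i(z^k)\,\xi_i^k+e^k. \tag{4}$$

If $\rho_i=\operatorname{dist}(\cdot,X_i)$, $z\notin X_i$ and $x\in P_{X_i}(z)$, then $(z-x)/\rho_i(z)\in\partial\rho_i(z)$. Every projection onto $X_i$ is therefore a step (4), with $\alpha_i^k=1$ and all other coefficients zero.

**Theorem 3.2** (Displacement inequality). *Let $(\rho_1,\dots,\rho_\ell)$ range over a definable family. There is a constant $C$, depending only on the family, such that every sequence (4) with $e^k=0$ and arbitrary real coefficients $\alpha_i^k$ satisfies*
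$$\|z^N-z^0\|^2\le C\sum_{k<N}\Big(\|z^{k+1}-z^k\|^2+\sum_i|\alpha_i^k|\rho_i(z^k)^2\Big)\quad\text{for all }N.$$
*In particular, (1) holds for every sequence of projections onto nonempty closed semialgebraic sets $X_1,\dots,X_\ell\subset\mathbb R^d$. Its constant depends only on $d$, on $\ell$, and on the number and degrees of the polynomials describing the sets.*

This statement is global, and the sets need not intersect.

**Theorem 3.3** (Asymptotic Fejér inequality and convergence). *Let $\bar z$ solve (2), and let $\Lambda\in[1,2)$. There are $\delta_0\in(0,1)$ and $C$ such that the following holds for every run of Algorithm 3.1 with*
$$\varepsilon:=\sum_k\|e^k\|,\qquad 0<\delta:=\|z^0-\bar z\|+\varepsilon\le\delta_0 .$$

*i. For all $N$,*
$$\|z^N-\bar z\|^2+(2-\Lambda)\sum_{k<N}\sum_i\alpha_i^k\rho_i(z^k)^2\le\|z^0-\bar z\|^2+C\Big(\delta\varepsilon+\frac{\delta^2}{\log(1/\delta)}\Big). \tag{5}$$

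*ii. The sequence converges to a point $z^*$, and $\rho_i(z^*)=0$ for every $i$ with $\sum_k\alpha_i^k=\infty$.*

For exact steps, the right-hand side of (5) is $(1+o(1))\|z^0-\bar z\|^2$. The constants $1$ and $2-\Lambda$ cannot be improved even for a single hyperplane. The proofs occupy the rest of this section.

### 3.2 Steps, cost and action

In sections 3.2 and 3.3, all objects may depend on a parameter, and those called definable form definable families. The parameter is fixed along each curve and each chain, and no constant depends on it. Dimension refers to the largest dimension of a fiber.

A *step* is a quadruple $(a,b,w,h)$ with endpoints $a,b\in\mathbb R^d$, *cost* $w>0$ and *action* $h\in\mathbb R$. Its midpoint is $m=(a+b)/2$.

**Definition 3.4.** A class of steps is *admissible* if there are a constant $K$, a definable set $Q$, and definable maps
$$a,b:Q\to\mathbb R^d,\quad w:Q\to(0,\infty),\quad f:Q\to\mathbb R^J,\quad g:Q\to(0,\infty)^J,\quad u,y:Q\to\mathbb R^{J'}$$
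with the following three properties. First,
$$\|b-a\|^2\le Kw,\qquad \|f\|+\|u\|\le Kw,\qquad\|y\|\le K. \tag{6}$$
Second, along definable curves in $Q$,
$$\langle b-a,m'\rangle=\sum_\nu f_\nu(\log g_\nu)'+\langle u,y'\rangle . \tag{7}$$
Third, every step in the class is the value of $(a,b,w,\sum_\nu f_\nu\log g_\nu)$ at some point of $Q$.

The action need not be definable. The last term of (7) can also be written with logarithms, since
$$u_\nu y_\nu'=u_\nu\,(y_\nu+K+1)\,\big(\log(y_\nu+K+1)\big)'. \tag{8}$$

Subclasses and finite unions of admissible classes are admissible; for a union, take the disjoint union of the sets $Q$. A class also remains admissible if we add any of the following:

- the trivial steps $(a,a,w,0)$;
- the reversals $(b,a,w,-h)$ of its steps;
- the steps obtained by replacing a cost $w$ by any $\tilde w\ge cw$, where $c>0$ is fixed.

Put $\psi(t)=t^2\log(1/t)$ and $\psi(0)=0$.

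**Lemma 3.5.** *The steps with $a\in\mathbb R^d$, $\alpha\in\mathbb R^\ell$, $\xi_i\in\partial\rho_i(a)$ and*
$$b=a-\sum_i\alpha_i\rho_i(a)\xi_i,\qquad w=\|b-a\|^2+\sum_i|\alpha_i|\rho_i(a)^2>0,$$
$$h=\sum_i\alpha_i\psi(\rho_i(a))-\tfrac12\psi(\|b-a\|)$$
*form an admissible class.*

*Proof.* Let $Q$ be the set of these triples $(a,\alpha,\xi)$. For any definable curves $a,b$ we have
$$\langle b-a,m'\rangle=\langle b-a,a'\rangle+\tfrac12\|b-a\|^2(\log\|b-a\|)'. \tag{9}$$
Along definable curves in $Q$, the chain rule (3) gives
$$\langle b-a,a'\rangle=-\sum_i\alpha_i\rho_i(a)^2(\log\rho_i(a))'.$$
Where the argument of a logarithm vanishes, so does its coefficient, and we replace that argument by $1$. This proves (6) and (7) with $u=0$, and the resulting action is $h$. $\square$

A *chain* is a nonempty finite sequence of steps $(a_k,b_k,w_k,h_k)$ with $a_{k+1}=b_k$. Its *length* is $L=\sum\|b_k-a_k\|$, its cost is $W=\sum w_k$, and its action is $H=\sum h_k$. If it runs from $a$ to $b$, its *sum* is the step $(a,b,W,H)$.

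**Lemma 3.6** (Short chains). *Fix an admissible class and $K_1>0$. The sums of its chains with $L^2\le K_1W$ form an admissible class. In particular, so do the sums of its chains with at most three steps.*

*Proof.* Put $R=\sqrt{K_1W}$. Apply Carathéodory's theorem for cones to the vectors
$$\big(b_k-a_k,\ \|b_k\|^2-\|a_k\|^2,\ w_k,\ h_k,\ \|b_k-a_k\|\big)\in\mathbb R^{d+4}.$$
Their sum is a combination of $d+4$ of them with coefficients $c_i\ge0$, repetitions being allowed. Let $q_i\in Q$ represent the selected steps. Then $H=\sum c_ih_i$, and
$$\begin{gathered}
\sum c_i(b_i-a_i)=b-a,\qquad \sum c_i(\|b_i\|^2-\|a_i\|^2)=\|b\|^2-\|a\|^2,\\
\sum c_iw_i=W,\qquad\sum c_i\|b_i-a_i\|\le R,\qquad \|m_i-m\|\le R .
\end{gathered} \tag{10}$$
Let $\tilde Q$ be the definable set of all tuples $((q_i),(c_i),a,b,W)$ with $c_i\ge0$ and $W>0$ that satisfy (10).

On $\tilde Q$, put $v_i=(m_i-m)/R$, so that $\|v_i\|\le1$. The first two equations of (10) give $\sum c_i\langle b_i-a_i,v_i\rangle=0$. When we differentiate $m=m_i-Rv_i$, the terms containing $R'$ therefore cancel:
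$$\langle b-a,m'\rangle=\sum_ic_i\langle b_i-a_i,m_i'\rangle-\sum_i\langle Rc_i(b_i-a_i),v_i'\rangle .$$
Insert (7) for each $q_i$. The coefficients arising from the first sum have total norm at most $K\sum c_iw_i=KW$. Those in the second have total norm at most $R^2=K_1W$. Also $\|b-a\|^2\le K_1W$. Thus (6) and (7) hold on $\tilde Q$, with action $\sum c_ih_i$.

Finally, a chain with at most three steps has $L^2\le3KW$. $\square$

### 3.3 Chains of arbitrary length

We now remove the restriction on $L$. A definable set is a *flat cell* of dimension $j\ge1$ if, in suitable orthonormal coordinates, it equals $\Phi(U)$, where $U\subset\mathbb R^j$ is open, $\Phi(x)=(x,\phi(x))$, and $\phi$ is $C^1$ with $\|D\phi\|\le1/2$ in the operator norm.

Every definable set of dimension $j\ge1$ is a finite union of flat cells of dimension $j$ and a set of smaller dimension. To see this, choose finitely many orthonormal coordinate systems such that every $j$-plane is, in one of them, the graph of a linear map of norm at most $1/2$. Split the smooth $j$-dimensional part of the set according to its tangent planes, and decompose each part into cells in the corresponding coordinates. The $j$-dimensional cells are then graphs over open subsets of $\mathbb R^j$.

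The next lemma says that, within a flat cell, fast movement is possible only near a set of smaller dimension.

**Lemma 3.7.** *Fix an admissible class and a flat cell $S$ of dimension $j$. There are a nonempty closed definable set $S'$ with $\dim S'<j$ and a constant $C$ such that*
$$\|b-a\|\operatorname{dist}(a,S')\le Cw \tag{11}$$
*for every step of the class with $a,b\in S$.*

*Proof.* For $x\in U$ and $1\le i\le j$, define
$$G_i(x)=\sup\Big\{\frac{|\langle b(q)-a(q),\partial_i\Phi(x)\rangle|}{w(q)}:\ q\in Q,\ a(q)=\Phi(x)\Big\}\in[0,\infty],$$
with $\sup\emptyset=0$. Let $\mathbf e_i$ be the $i$-th coordinate vector. We claim that there is $K_2$ such that $G_i>K_2/\tau$ cannot hold throughout a segment $\{x+t\tau\mathbf e_i:0<t<1\}\subset U$ of length $\tau>0$.

Consider all triples $(x,\tau,M)$, with $M>0$, for which $G_i>M/\tau$ throughout such a segment. Definable choice gives a definable family of curves in $Q$, indexed by these triples, with
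$$a(t)=\Phi(x+t\tau\mathbf e_i),\qquad|\langle b-a,a'\rangle|>Mw\quad\text{on }(0,1).$$
By (6)–(9), the function $\langle b-a,a'\rangle/w$ is a combination of a fixed number of logarithmic derivatives, with uniformly bounded coefficients. By Lemma 2.1, at some point of $(0,1)$ it is bounded by a constant independent of $(x,\tau,M)$. Hence $M$ is bounded, which proves the claim.

Decompose $U$ into cells so that, on each open cell, each $G_i$ is either identically $\infty$ or is $C^1$ with $\partial_iG_i$ of constant sign. Let $U'\subset\mathbb R^j$ consist of the origin and all points outside these open cells. Put
$$S'=\{0\}\cup\big(\overline S\cap(U'\times\mathbb R^{d-j})\big).$$
This set is closed. It lies in $\{0\}\cup(\overline S\setminus S)\cup\Phi(U\cap U')$, so its dimension is less than $j$.

Take a step with $a=\Phi(x)$ and $b\in S$, and let $\tau=\operatorname{dist}(x,U')$. If $\tau=0$, then $a\in S'$ and (11) is trivial. Otherwise the open ball of radius $\tau$ about $x$ lies in one open cell. On this ball $\Phi$ is $2$-Lipschitz. Following a radius to a nearest point of $U'$ gives $\operatorname{dist}(a,S')\le2\tau$.

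On one of the two radii parallel to $\mathbf e_i$ we have $G_i\ge G_i(x)$. By the claim, $G_i(x)\le K_2/\tau$. Therefore
$$\|D\Phi(x)^\top(b-a)\|\le\sqrt j\,K_2w/\tau. \tag{12}$$

If $\|b-a\|\ge\tau$, then $\tau\|b-a\|\le Kw$ by (6). If $\|b-a\|<\tau$, then $b-a=(\zeta,\phi(x+\zeta)-\phi(x))$ with $x+\zeta$ in the ball, and the second component has norm at most $\|\zeta\|/2$. It follows that
$$\|D\Phi(x)^\top(b-a)\|\ge\tfrac34\|\zeta\|\ge\tfrac12\|b-a\|,$$
and (12) gives $\tau\|b-a\|\le2\sqrt jK_2w$. In both cases (11) follows. $\square$

**Theorem 3.8.** *The sums of all chains of an admissible class form an admissible class.*

*Proof.* Call a definable set $S$ *summable* if, for every admissible class, the sums of its chains with all points in $S$ form an admissible class. We must show that $\mathbb R^d$ is summable.

(Part 1: unions). Let $S_1$ and $S_2$ be summable, and consider a chain in $S_1\cup S_2$. Cut it at its points in $S_1$. The interior points of each piece lie in $S_2$. So a piece either has at most two steps, or consists of a step, a chain in $S_2$, and another step. By the summability of $S_2$ and Lemma 3.6, the sums of all such pieces form an admissible class.

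Every piece other than the first and the last has both ends in $S_1$. The sums of these middle pieces, if any, form a chain in $S_1$ for the new class. By the summability of $S_1$, its sum belongs to a further admissible class. Lemma 3.6 attaches the first and last pieces. Thus $S_1\cup S_2$ is summable.

(Part 2: induction on dimension). A single point is summable by Lemma 3.6, since its chains have length zero. By Part 1, it remains to treat a flat cell $S$ of dimension $j$, assuming that all definable sets of smaller dimension are summable. Fix an admissible class, and take $S'$ and $C$ from Lemma 3.7.

Given a chain in $S$, remove its shortest initial piece whose squared length exceeds its cost, and repeat as long as possible. This produces blocks with lengths $L_i$ and costs $W_i$, followed by a possibly empty remainder whose squared length is at most its cost. If there are no blocks, Lemma 3.6 applies directly. Otherwise, minimality and (6) give
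$$\sqrt{W_i}<L_i\le(1+\sqrt K)\sqrt{W_i}.$$
Some step of block $i$ has $\|b-a\|/w\ge L_i/W_i>W_i^{-1/2}$. By (11), its initial point $p_i$ has a projection $\hat p_i\in P_{S'}(p_i)$ with $\|p_i-\hat p_i\|\le C\sqrt{W_i}$.

Insert the detour $p_i\to\hat p_i\to p_i$ at that place in the chain. Give its two steps the cost $W_i$ each, and the actions $\pm\frac12\psi(\|p_i-\hat p_i\|)$. These steps form an admissible class, by Lemma 3.5 for $\rho=\operatorname{dist}(\cdot,S')$ and the operations listed after Definition 3.4. The enlarged chain has the same endpoints and the same action as the original one. Its cost is at most three times as large.

Cut the enlarged chain at the points $\hat p_i$. Each piece draws on at most two blocks, or on the last block and the remainder. It contains a detour step of cost $W_i$ for each block involved, and the last piece contains the whole remainder. Hence the squared length of each piece is at most a fixed multiple of its cost. By Lemma 3.6, the sums of the pieces form an admissible class.

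The sums of the middle pieces form a chain in $S'$, and $S'$ is summable. As in Part 1, the sum of the enlarged chain therefore belongs to a fixed admissible class. Reducing its cost by a factor of at most three gives the sum of the original chain. $\square$

### 3.4 Proofs of the two main theorems

*Proof of Theorem 3.2.* Assign costs and actions as in Lemma 3.5. Discard iterations of zero cost, which do not move. By Theorem 3.8, the sum of the resulting chain satisfies the first inequality of (6), with a constant depending only on the family. This is the assertion.

For a projection, the cost is twice the squared step. The nonempty closed semialgebraic sets described by a bounded number of polynomials of bounded degree form a definable family. This gives (1). $\square$

So far the argument is valid in every polynomially bounded o-minimal structure. Subanalyticity enters through the next lemma, which determines the action of a step from its endpoints up to a controlled error. From now on there is no parameter.

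**Lemma 3.9.** *For every admissible class there is $C_0$ such that all its steps satisfy*
$$\big|\,2h-(\|a\|^2-\|b\|^2)\log(1/R)\,\big|\le C_0(w+R^2) \tag{13}$$
*for every positive $R\ge\max(\|a\|,\|b\|)$.*

*Proof.* Consider the definable set of pairs $(q,R)$ with $q\in Q$ and $R$ as stated. Along definable curves in this set,
$$\langle b-a,m'\rangle=\tfrac12(\|b\|^2-\|a\|^2)(\log R)'+\langle R(b-a),(m/R)'\rangle, \tag{14}$$
and $\|m/R\|\le1$. Subtract (14) from (7), and rewrite the terms in $y'$ and $(m/R)'$ as in (8). We obtain a vanishing combination of logarithmic derivatives whose coefficients are $O(w+R^2)$.

By Theorem A.1, the same combination of the logarithms themselves is $O(w+R^2)$. The logarithms introduced through (8) are bounded. The remaining terms add up to $h-\frac12(\|b\|^2-\|a\|^2)\log R$, which proves (13). $\square$

*Proof of Theorem 3.3.* Assume $\bar z=0$. Dividing all $\rho_i$ by a constant $c$ and multiplying all $\alpha_i^k$ by $c^2$ changes neither the algorithm nor the assertion. We may therefore fix $R_0\le1/10$ such that, for $\|z\|\le R_0$, all subgradients have norm at most $1$ and the inequality of Lemma 2.2 holds for every $\rho_i$.

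Split iteration $k$ into an exact step from $z^k$ to $z^{k+1}-e^k$ and an error step from there to $z^{k+1}$. Steps of zero cost are discarded. Let $0<R\le R_0$.

(Exact steps). Give these the cost and action of Lemma 3.5. Suppose $\|a\|\le R$. For the indices with $\alpha_i\rho_i(a)>0$, put
$$\lambda_i=\alpha_i\|\xi_i\|^2,\qquad\sigma_i=\rho_i(a)/\|\xi_i\|,\qquad\omega=\sum_i\alpha_i\rho_i(a)^2=\sum_i\lambda_i\sigma_i^2 .$$
Then $\rho_i(a)\le\sigma_i\le2\|a\|$, $\sum\lambda_i\le\Lambda$ and $\|b-a\|\le\sum\lambda_i\sigma_i$. In particular, $\|b-a\|\le4\|a\|$ and $\|b-a\|^2\le\Lambda\omega$.

The function $\psi$ is increasing on $[0,2/5]$ and convex on $[0,1/5]$, and $\psi(\Lambda t)\le\Lambda^2\psi(t)$. Jensen's inequality, with $\psi(0)=0$, yields
$$\psi(\|b-a\|)\le\Lambda^2\,\psi\Big(\sum_i\frac{\lambda_i}{\Lambda}\sigma_i\Big)\le\Lambda\sum_i\lambda_i\psi(\sigma_i).$$
Moreover $\alpha_i\psi(\rho_i(a))\ge\lambda_i\psi(\sigma_i)$, because $\rho_i(a)\le\sigma_i$. Hence
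$$\|b\|\le5\|a\|,\qquad w\le3\omega,\qquad 2h\ge(2-\Lambda)\,\omega\log\frac1{2R}. \tag{15}$$

(Error steps). For $a\ne b$, put $\varrho=\max(\|a\|,\|b\|)$ and assign
$$w=\varrho\|b-a\|,\qquad h=\tfrac12(\|b\|^2-\|a\|^2)\log\varrho .$$
These steps form an admissible class, by (14) with $\varrho$ in place of $R$. If $\varrho\le R$, then
$$w\le R\|b-a\|,\qquad h\ge-\|b-a\|\,R\log(1/R), \tag{16}$$
since $t\log(1/t)$ is increasing on $(0,1/e)$.

(Summation). Apply Theorem 3.8 to the union of the two classes, and let $C_0$ be the constant of Lemma 3.9 for the class of sums. Write $T=\log(1/R)$ and $\Omega_N=\sum_{k<N}\sum_i\alpha_i^k\rho_i(z^k)^2$.

Suppose that $\varepsilon\le R$ and that all points of the chain from $z^0$ to $z^N$ have norm at most $R$. Then (13), (15) and (16) give
$$(2-\Lambda)\Omega_N(T-\log2)-2R\varepsilon T\le(\|z^0\|^2-\|z^N\|^2)T+C_0(3\Omega_N+2R^2).$$
With $C_1=3C_0+1$, it follows that
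$$\|z^N\|^2+\Big(2-\Lambda-\frac{C_1}T\Big)\Omega_N\le\|z^0\|^2+2R\varepsilon+\frac{C_1R^2}T. \tag{17}$$

Set $R=80\delta$, and choose $\delta_0$ so small that
$$R\le R_0,\qquad T\ge\tfrac12\log(1/\delta),\qquad \frac{C_1}T\le\min\Big(\frac{2-\Lambda}2,\frac1{800}\Big).$$
The right-hand side of (17) is then at most $(1+160+8)\delta^2=(13\delta)^2$.

If $\|z^k\|\le13\delta$ for all $k<N$, then by (15) all points of the chain up to $z^N$ have norm at most $66\delta$. So (17) applies and gives $\|z^N\|\le13\delta$. By induction, (17) holds for every $N$. It also gives $\Omega_N\le338\,\delta^2/(2-\Lambda)$. Moving $C_1\Omega_N/T$ to the right-hand side proves (i).

The total cost of all steps is at most $3\sup_N\Omega_N+R\varepsilon<\infty$. By Theorem 3.8 and (6), $\|z^N-z^k\|^2$ is at most a constant times the cost incurred after iteration $k$. Thus $\{z^k\}$ is a Cauchy sequence. Finally, $\sum_k\alpha_i^k\rho_i(z^k)^2<\infty$ forces $\rho_i(z^*)=0$ whenever $\sum_k\alpha_i^k=\infty$. $\square$

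## 4 Applications and examples

### 4.1 Products of projections

**Corollary 4.1.** *Let $X_1,\dots,X_\ell\subset\mathbb R^d$ be nonempty, closed and subanalytic, and let $z^{k+1}\in P_{X_{i_k}}(z^k)$ for arbitrary indices $i_k$.*

*i. Every point of $\bigcap_iX_i$ has a neighborhood from which all such sequences converge. The limit lies in every set that is used infinitely often.*

*ii. For any starting point, if $\|z^{k+1}-z^k\|\to0$ and the sequence has an accumulation point, then it converges.*

*Proof.* Intersecting the sets with the closed unit ball about a common point makes them definable, and it does not alter projections near that point. So (i) follows from Theorem 3.3.

For (ii), let $\bar z$ be an accumulation point. Choose $\eta>0$ such that every set missing $\bar z$ is at distance more than $2\eta$ from it. Take $k$ so large that all later steps are shorter than $\eta$, and such that $z^k$ is very close to $\bar z$. As long as the iterates stay within $\eta$ of $\bar z$, only sets containing $\bar z$ can be used. Inequality (5) for those sets then gives, by induction, $\|z^N-\bar z\|\le2\|z^k-\bar z\|<\eta$ for all $N\ge k$. Since $\|z^k-\bar z\|$ can be taken arbitrarily small, $z^N\to\bar z$. $\square$

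### 4.2 Robust principal component pursuit with varying rank and cardinality

**Corollary 4.2.** *Let $Z=A^*+B^*\in\mathbb R^{n_1\times n_2}$. Choose arbitrary integers*
$$\operatorname{rank}A^*\le r^k\le\min(n_1,n_2),\qquad\|B^*\|_0\le s^k\le n_1n_2,$$
*and iterate*
$$B^k\in P_{\mathcal N(s^k)}(Z-A^k)+E_b^k,\qquad A^{k+1}\in P_{\mathcal M(r^k)}(Z-B^k)+E_a^k .$$
*Suppose that, in the Frobenius norm, $\|A^0-A^*\|+\sum_k(\|E_a^k\|+\|E_b^k\|)$ is below a threshold depending only on $(A^*,B^*)$. Then $(A^k,B^k)$ converges to a pair $(A^\infty,B^\infty)$ with*
$$A^\infty+B^\infty=Z,\qquad\operatorname{rank}A^\infty\le\liminf r^k,\qquad\|B^\infty\|_0\le\liminf s^k .$$
*For exact steps, $\|A^\infty-A^*\|\le(1+o(1))\|A^0-A^*\|$ as $A^0\to A^*$, uniformly over all choices.*

*Proof.* The finitely many sets $\mathcal M(r)$ and $Z-\mathcal N(s)$ in question are closed, semialgebraic, and contain $A^*$. Apply Theorem 3.3 with $\Lambda=1$ to the sequence $A^0,\,Z-B^0,\,A^1,\,Z-B^1,\dots$. $\square$

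Thus neither overestimating $r$ and $s$ nor retuning them indefinitely can destroy local convergence. One may also interleave projections onto further closed semialgebraic constraints satisfied by $A^*$. Examples are sign constraints, or rank constraints on submatrices, which need only small singular value decompositions. The corollary concerns exact decompositions. It does not treat noisy data, and it covers the Riemannian step of [15] only when the deviations of that step from a projection have a small sum.

### 4.3 Gradient and row-action methods

Let $F_i\ge0$ be definable functions with $\beta$-Lipschitz gradients and a common zero $\bar z$. Since $\|\nabla F_i\|^2\le2\beta F_i$, the functions $\rho_i=\sqrt{2F_i}$ are $\sqrt\beta$-Lipschitz, and $\rho_i\xi_i=\nabla F_i$. Hence
$$z^{k+1}=z^k-\frac{\gamma}{|I_k|}\sum_{i\in I_k}\nabla F_i(z^k),\qquad 0<\gamma<2/\beta,$$
is an instance of Algorithm 3.1. Started near $\bar z$, it converges for *every* sequence of nonempty batches $I_k$. The limit is a common zero if each index occurs infinitely often. No growth or aiming condition, such as those in [21], is required.

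Taking a single coefficient $\alpha_i^k=\|\xi_i^k\|^{-2}$ gives Polyak's subgradient step [24]. By Lemma 2.2, this step is well defined near $\bar z$ whenever $\rho_i(z^k)>0$. When $\rho_i$ is the absolute residual of the $i$-th equation of an analytic system, it is the nonlinear Kaczmarz step. Composing the residuals with the projection onto a small ball about $\bar z$ makes them definable. In finite dimensions, this method therefore converges near every solution, however degenerate, without a tangential cone condition of the kind introduced in [14].

### 4.4 Limits of the results

The bound $\Lambda<2$ is necessary, as repeated reflection in a hyperplane shows. No rate can hold in arbitrary order, since a set may be ignored for arbitrarily long. The next example shows that convergence cannot be strengthened to finite length.

**Example 4.3.** In $\mathbb R\times\mathbb C$, consider the semialgebraic curves
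$$\gamma_j(t)=\big(t,\ \mathrm i^{\,j}\,t^2e^{\mathrm i\arctan t}\big),\qquad 0\le t\le1,\quad j\in\mathbb Z/4\mathbb Z .$$
Let $X_1=\gamma_0\cup\gamma_2$ and $X_2=\gamma_1\cup\gamma_3$. These sets meet only at $0$. We have
$$\|\gamma_j(t)-\gamma_{j\pm1}(\tau)\|^2=(\tau-t)^2+t^4+\tau^4\pm2t^2\tau^2\sin(\arctan\tau-\arctan t).$$
Fix $0<t\le1/4$, and let $D(\tau)$ be the smaller of these two values. Then
$$D(\tau)-D(t)\ge(\tau-t)^2+\tau^4-t^4-2t^2\tau^2|\tau-t| .$$
The right-hand side is positive for $\tau>t$ and for $\tau<t-6t^3$. On the other hand, $D(\tau)<D(t)$ for $\tau$ slightly below $t$. Every projection of $\gamma_j(t)$ onto the other set is therefore a point $\gamma_{j+1}(\tau)$ with $0<t-6t^3\le\tau<t$.

Alternating projections from $\gamma_0(t_0)$ thus have the form $z^k=\gamma_k(t_k)$, with $t_{k+1}\ge t_k(1-6t_k^2)$. For small $t_0>0$ they converge to $0$ by Corollary 4.1, and this forces $\sum t_k^2=\infty$. Since $\|z^{k+2}-z^k\|\ge t_k^2$ and $t_k$ decreases, even the iterates within one set have infinite length.

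**Example 4.4.** Inequality (1) fails for sets defined with the exponential function on a half-line. Let $X_1$ be the horizontal axis and $X_2$ the graph of $e^{-t}$. One round of projections takes $(t,0)$, with $t\ge0$, to $(\tau,0)$, where $\tau-t=e^{-2\tau}$. The two squared steps add up to at most $3(\tau-t)$. The iterates tend to infinity, and the sum of the squared steps grows at most linearly in the displacement.

## Appendix: An estimate for logarithmic differentials

We use two forms of Hironaka's theorems.

- Every compact subanalytic set is the image of a compact real analytic manifold under an analytic map [5, Theorem 0.1].
- Let an analytic function on a real analytic manifold vanish identically on no component. After composition with a suitable proper surjective analytic map from another manifold, it is locally a monomial times a nonvanishing function [5, Corollary 4.9].

**Theorem A.1.** *Let $f:Q\to\mathbb R^J$ and $g:Q\to(0,\infty)^J$ be definable, and suppose that $\sum_\nu f_\nu(\log g_\nu)'=0$ along definable curves in $Q$. Then there is $C$ such that*
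$$\Big|\sum_\nu f_\nu\log g_\nu\Big|\le C\|f\|\quad\text{on }Q .$$

*Proof.* Replace $Q$ by its image under the injective definable map
$$q\mapsto\Big(\frac{g_1}{1+g_1},\dots,\frac{g_J}{1+g_J},\frac q{\sqrt{1+\|q\|^2}}\Big).$$
Then $Q$ is bounded, and $g_\nu=x_\nu/(1-x_\nu)$ for coordinate functions $x_\nu$ with values in $(0,1)$. By cell decomposition, we may assume that $Q$ is a $C^1$ manifold on which $f$ is continuous. The case of a point is trivial. Otherwise, the hypothesis and continuity show that the form $\sum f_\nu\,dg_\nu/g_\nu$ vanishes on every tangent space of $Q$.

Write $\overline Q=\pi(Y)$, with $Y$ a compact analytic manifold and $\pi$ analytic. Discard the components of $Y$ on which $\big(\prod_\nu x_\nu(1-x_\nu)\big)\circ\pi$ vanishes identically; their images miss $Q$. On the remaining components, we may assume that this product is locally a monomial times a nonvanishing function. The same then holds for each of its factors. Hence $Y$ is covered by finitely many charts, with coordinates $|t_i|<1$, in which
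$$g_\nu\circ\pi=V_\nu(t)\prod_it_i^{\,n_{\nu i}},\qquad n_{\nu i}\in\mathbb Z,$$
where $\log|V_\nu|$ and its first derivatives are bounded.

Let $q\in Q$, and choose a preimage $t$ in one of these charts. Every coordinate occurring with a nonzero exponent is nonzero at $t$. Consider the tangent vector
$$v=\sum_it_i\log|t_i|\,\frac{\partial}{\partial t_i},$$
with $0\log0=0$. Its components are bounded by $1$. Therefore
$$v\big(\log(g_\nu\circ\pi)\big)=\sum_in_{\nu i}\log|t_i|+v(\log|V_\nu|)=\log g_\nu(q)+O(1),$$
uniformly in $q$.

Since $Q$ is open in $\overline Q$, the map $\pi$ sends a neighborhood of $t$ into $Q$. So $D\pi(t)v$ is tangent to $Q$ at $q$. Evaluating the vanishing form on this vector gives $\sum_\nu f_\nu(q)\big(\log g_\nu(q)+O(1)\big)=0$, which is the assertion. $\square$
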